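# When does a logistic propensity model separate Normal synthetic data from the original?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The propensity score mean-squared error ($pMSE$) of a synthetic dataset is judged against its null value under correct synthesis. The formula in use assumes that the number $k$ of logistic parameters is negligible compared with the number $N$ of records. We find the limit of the null $pMSE$ when $k/N$ tends to any positive constant other than one critical value, for multivariate Normal data, plug-in Normal synthesis and models with first-order interactions. With equal sample sizes, the original and synthetic records become completely separated at $k/N\approx0.6087$, beyond which the null $pMSE$ is $1/4$. Its pairwise and permutation estimates reach $1/4$ earlier, at Cover's threshold of $1/2$, so no constant factor calibrates them. For main-effects models we drop all assumptions on the original data and find the sharp worst-case threshold. Once the limiting ratio of synthetic to original records exceeds a constant near $0.566$, the probability that a Normal synthesis is linearly separable from its original tends to zero, whatever the dimension.

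## 1 Introduction

Agencies that release synthetic microdata need to know whether the released records resemble the confidential ones. A common check, due to Woo et al. (2009), stacks the two files and fits a model that predicts the source of each record. The variance of the fitted probabilities is the $pMSE$. Sampling variation makes it positive even for a correct synthesis, so a reference value is needed.

Snoke et al. (2016) supplied one. For a logistic model with $k$ parameters, fitted to $N$ records of which a proportion $c$ are synthetic, they obtained

$$E[pMSE]\approx (k-1)c(1-c)^2/N. \tag{1}$$

For files of equal size, they showed that comparing two syntheses gives twice this value. In discussing very large trees they took $1/8$, the value of (1) at $k=N$ and $c=1/2$, as a ceiling for the null expectation.

Formula (1) is derived with $k$ fixed, but propensity models grow quickly. With ten survey variables, Raab et al. (2021) needed 753 parameters for two-way interactions and over 7,000 for three-way interactions. How large must the model be before it identifies the source of *every* record of a correct synthesis, and what does the null $pMSE$ do on the way?

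For two independent samples of equal size, separation begins at $k=N/2$ (Cover, 1965). A synthetic file is drawn from a model fitted to the original file, so the two are dependent. We show that this dependence moves the threshold, and that the usual resampling methods fail to reproduce it. Our results concern complete synthesis from a fitted Normal distribution, which is the first simulation design of Snoke et al.

Section 2 fixes notation and reviews earlier work. Section 3 treats models with interactions when the original data are Normal. Section 4 treats main-effects models for arbitrary original data. Section 5 gives a numerical illustration and Section 6 concludes. Proofs are in the appendices.

## 2 Brief Review of Propensity Scores and Separation

### 2.1 The logistic $pMSE$

Let $Y_1,\dots,Y_N$ be the stacked records. Put $I_i=0$ for the $n_1$ rows of the first file and $I_i=1$ for the $n_2$ rows of the second, and let $c_N=n_2/N$. A logistic propensity model is a $k$-dimensional space $\mathcal L$ of functions containing the constants. Its score equations define

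$$\mathcal P=\Big\{p\in[0,1]^N:\ \sum_i(p_i-I_i)g(Y_i)=0\text{ for all }g\in\mathcal L\Big\}.$$

Write $\mathcal E(p)=-p\log p-(1-p)\log(1-p)$. By standard convex duality, the fitted scores $\hat p$ maximize $\sum_i\mathcal E(p_i)$ over $\mathcal P$, and this maximum is the infimum of the negative log-likelihood. This also defines $\hat p$ when the coefficients diverge.

The maximum likelihood estimate is finite exactly when $\mathcal P$ meets $(0,1)^N$. The files are *completely separated* if some $g\in\mathcal L$ is negative on one and positive on the other, which is equivalent to $\mathcal P=\{I\}$. Since

$$pMSE=\frac1N\sum_i(\hat p_i-c_N)^2=c_N(1-c_N)-\frac1N\sum_i\hat p_i(1-\hat p_i), \tag{2}$$

complete separation gives the largest possible $pMSE$.

### 2.2 Three null comparisons

Let $J_i=0$ if row $i$ is an original record and $J_i=1$ if it is synthetic. Snoke et al. use three comparisons.

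- **Correct synthesis (CS).** The original is compared with one synthesis, so $J=I$.
- **Pairs.** Two syntheses of the same original, here of sizes $n_1$ and $n_2$, are compared, so $J\equiv1$.
- **Permutation.** The original is stacked with one synthesis, and $I$ is a uniformly random permutation of $J$.

The last two are resampling methods for estimating the first.

### 2.3 Previous work on large logistic models

Candès and Sur (2020) extended Cover's threshold to logistic regression with independent Gaussian rows. Sur and Candès (2019) described the fit below that threshold. Our rows are dependent, and interaction terms are not Gaussian.

Gaussian approximations for quadratic predictors have been proved for ridge-penalized fits by Wen et al. (2025). They have been proved for ellipsoid fitting by Bandeira and Maillard (2023), Misiakiewicz and Wen (2026) and Koehler and Sohn (2026). These papers also treat independent rows.

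We borrow several ideas from this literature. Keeping a low-dimensional part of the predictor intact while making the rest Gaussian is the principle of Wen et al. and of Misiakiewicz and Wen. Comparing smoothed minima follows Montanari and Saeed (2022). Combining the inequality of Gordon (1988) with convex duality follows Stojnic (2013) and Thrampoulidis et al. (2015). To our knowledge, the CS limit, its threshold and the worst-case result of Section 4 are new.

## 3 The Null $pMSE$ for Models with Interactions

### 3.1 Theoretical results

We make three assumptions.

- **(A1)** The $n_1$ original records are independent $N_d(\mu,\Sigma)$, with $\Sigma$ nonsingular. Given them, synthetic records are independent $N_d(\hat\mu,\hat\Sigma)$, using the maximum likelihood estimates.
- **(A2)** $\mathcal L$ is a non-random space of polynomials of degree at most two.
- **(A3)** As $N\to\infty$, $k/N\to\kappa\in(0,\infty)$, $c_N\to c\in(0,1)$ and $d^2=O(N)$.

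These cover the model with all main effects and first-order interactions, with or without squared terms. No bound on the eigenvalues of $\Sigma$ is needed.

The limit is described through a single typical row. Let $I$ be Bernoulli($c$). Take $J=I$ for CS, $J=1$ for pairs, and $J$ an independent copy of $I$ for permutation. Let $Z$ be standard Normal and independent of $(I,J)$, and let $\|\cdot\|$ be the $L^2$ norm. For a square-integrable function $R$ of $(I,J,Z)$ put

$$U=R-(1-J)\,E(R\mid J=0), \tag{3}$$

with $U=R$ for pairs. Define $\kappa^*$ by

$$\sqrt{\kappa^*}=\sup\big\{E(ZU)/\|U\|:\ (1-2I)R\ge0,\ ER=0,\ R\ne0\big\}. \tag{4}$$

Now take $R=P-I$, and let $P_\kappa$ maximize $E\,\mathcal E(P)$ over

$$\mathcal F=\big\{P:\ 0\le P\le1,\ EP=c,\ E(ZU)\ge\sqrt\kappa\,\|U\|\big\}. \tag{5}$$

This set is closed, bounded and convex, and it contains $I$. The objective is continuous and strictly concave, so $P_\kappa$ exists and is unique. Put $m(\kappa)=\operatorname{Var}P_\kappa$.

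**Theorem 1.** *Under (A1)–(A3), the following hold for each of the three comparisons.*

*(a) If $\kappa<\kappa^*$, the logistic maximum likelihood estimate is finite with probability tending to one, and $pMSE\to m(\kappa)<c(1-c)$ in probability.*

*(b) If $\kappa>\kappa^*$, the files are completely separated with probability tending to one, so that $pMSE\to m(\kappa)=c(1-c)$ in probability.*

The centring in (3) is the only trace of the synthesis. It appears because the synthesizer reproduces the original sample mean of every predictor. The proof is in Appendix I.

### 3.2 Equal sample sizes and resampling

**Corollary.** *Let $c=1/2$. Pairs and permutation have the same limit $m_{\rm res}$ and the same threshold. Write $m_{\rm CS}$ for the limit under correct synthesis.*

*(i) For resampling, $\kappa^*=1/2$. For correct synthesis,*

$$\kappa^*=\Phi(t_0)\approx0.6087,$$

*where $t_0\approx0.2760$ is the unique root of $\phi(t)=t\{2-\Phi(t)\}$, and $\phi,\Phi$ are the standard Normal density and distribution function.*

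*(ii) For $0<\kappa<1$,*

$$m_{\rm CS}(\kappa)\ge\frac{\kappa}{4(2-\kappa)},\qquad m_{\rm res}(\kappa)\ge\frac\kappa4 .$$

*In each inequality the two sides differ by $O(\kappa^3)$ as $\kappa\to0$.*

*(iii) The factor $m_{\rm res}/m_{\rm CS}$ is $2-\kappa+O(\kappa^2)$ as $\kappa\to0$. It exceeds $2$ at $\kappa=0.501$ and equals $1$ for $\kappa>\Phi(t_0)$.*

Formula (1) gives $\kappa/8$, which is therefore too small for every $\kappa\in(0,1)$. Just beyond the threshold, a correct synthesis has a $pMSE$ about $3.3$ times this value. Between the two thresholds, the same model separates two syntheses from each other but cannot separate either from the original. Appendix II proves the Corollary and gives a simpler form of (5).

## 4 Main-Effects Models for Arbitrary Original Data

With main effects alone, Normal synthesis reproduces the covariances of the predictors as well as their means. This gives protection against separation whether or not the original data are Normal.

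Let the original data be any fixed sequence of datasets, and let $d\ge1$ now denote the rank of $\hat\Sigma$. Synthesize from $N(\hat\mu,\hat\Sigma)$, and let $\mathcal L$ be the affine functions. For $0\le\gamma\le1$ define

$$\tau^*(\gamma)=\sup_{t\ge0}\frac{\gamma\{1-\Phi(t)\}^2}{E(a_tZ+b_t)_+^2},\qquad b_t=\sqrt\gamma\,E(Z-t)_+,\quad a_t^2=E(Z-t)_+^2-b_t^2. \tag{6}$$

**Theorem 2.** *Suppose that $n_1\to\infty$, $d/n_1\to\gamma$ and $n_2/n_1\to\tau\in(0,\infty)$.*

*(a) If $\tau>\tau^*(\gamma)$, there is $\varepsilon=\varepsilon(\gamma,\tau)>0$ such that, for every such sequence of original datasets, $pMSE\le c_N(1-c_N)-\varepsilon$ with probability tending to one.*

*(b) Let the original data be the dummy coding of one categorical variable, with $d$ singleton categories and one category holding the remaining records. If $\tau<\tau^*(\gamma)$, the files are completely separated with probability tending to one.*

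Thus a variable made up of sample uniques is a worst case. The function $\tau^*$ is nondecreasing and satisfies $\tau^*(\gamma)\le\gamma$. Numerical evaluation gives $\tau^*(1)\approx0.566$. When $d=n_1-1$, every dataset is affinely equivalent to the one in (b), so $\tau^*(1)$ is the exact threshold for all data of that rank. The proof is in Appendix III.

## 5 Numerical Illustration

Snoke et al. simulated $n_1=n_2=5000$ Normal records on ten variables, with $k=1+d(d+1)/2$. Table 1 shows what the Corollary gives when variables are added to that design. The entries are limits evaluated at $\kappa=k/N$, not simulation results.

**Table 1.** Null $pMSE$ with all main effects and first-order interactions.

| $d$ | $\kappa$ | $\kappa/8$, from (1) | $m_{\rm CS}$ | $m_{\rm res}$ |
|---|---|---|---|---|
| 10 | 0.0056 | 0.0007 | $\ge0.0007$ | $\ge0.0014$ |
| 45 | 0.1036 | 0.0130 | $\ge0.0136$ | $\ge0.0259$ |
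| 105 | 0.5566 | 0.0696 | in $[0.096,\,0.25)$ | $0.25$ |
| 120 | 0.7261 | 0.0908 | $0.25$ | $0.25$ |

At ten variables the leading correction to (1) is about $0.3\%$. This is consistent with the close agreement that they found.

## 6 Conclusions

For Normal synthesis and logistic models with interactions, the null $pMSE$ has a deterministic limit on either side of a separation threshold. With equal sample sizes and small $k/N$, the Corollary suggests replacing $k/(8N)$ by $k/(8N-4k)$. For larger models the limit can be computed from (5). Halving a resampling estimate can err in either direction, and the null value is not capped at $1/8$.

Theorem 1 gives limits in probability and does not describe fluctuations or the critical value itself. We have not treated incomplete synthesis, categorical synthesizers or trees.

## Appendix I: Proof of Theorem 1

### I.1 Conventions and two quoted results

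We write w.h.p. for "with probability tending to one", $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $C$ for constants that do not depend on $N$. We condition on the vectors $I,J$, and may assume that their empirical law converges to that of Section 3.1. Put $\sigma_i=1-2I_i$.

**Gordon's inequality** (Gordon, 1988; see Thrampoulidis et al., 2015). Let vectors $v_\alpha,w_\beta$ and scalars $\psi_{\alpha\beta}$ depend continuously on indices in compact sets. If $G,g,h$ have independent standard Normal entries, then for every $t$,

$$\Pr\Big\{\min_\alpha\max_\beta(v_\alpha'Gw_\beta+\psi_{\alpha\beta})<t\Big\}\le2\Pr\Big\{\min_\alpha\max_\beta(|v_\alpha|\,g\cdot w_\beta+|w_\beta|\,h\cdot v_\alpha+\psi_{\alpha\beta})\le t\Big\}.$$

We call the second min-max the *auxiliary value*. The signs of $g$ and $h$ may be changed freely.

**Restricted isometry** (a consequence of Adamczak et al., 2011, Section 3). Let $z_1,\dots,z_N\in\mathbb R^n$ be independent, centred and isotropic, with uniformly sub-exponential one-dimensional marginals. Suppose $n\asymp N$ and $\max_i\big||z_i|^2/n-1\big|\to0$ in probability. Then for some $\zeta>0$, w.h.p.,

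$$n|u|^2/2\le\Big|\sum_i u_iz_i\Big|^2\le2n|u|^2$$

for all $u$ with at most $\zeta N$ nonzero entries.

### I.2 Removing the fitted parameters

An affine change of variables preserves (A2), so we take the original records to be standard Normal. Note that $d^2\asymp N$. Let $\mathcal Q$ be the space of centred quadratics

$$\theta(x)=a\cdot x+x'Ax-\operatorname{tr}A,\qquad \|\theta\|^2=|a|^2+2\|A\|_F^2,$$

with $A$ symmetric. Put $\mathcal L_0=\mathcal L\cap\mathcal Q$, and let $\Theta$ be its unit sphere.

There are independent standard Normal vectors $x_1,\dots,x_N$ with $Y_i=x_i$ when $J_i=0$ and $Y_i=\hat\mu+\hat\Sigma^{1/2}x_i$ when $J_i=1$. Put $f(\theta)=(\theta(x_i))_{i\le N}$.

Let $z_i$ represent evaluation at $x_i$, on either $\mathcal Q$ or $\mathcal L_0$. It is isotropic with sub-exponential marginals. The quartic polynomial $|z_i|^2$ has mean of order $d^2$, and variance $O(d^3)$ by the Gaussian Poincaré inequality. By hypercontractivity its relative deviation has sixth moment $O(d^{-3})=o(1/N)$. Restricted isometry therefore applies. Splitting the rows into finitely many blocks for the first bound, we have w.h.p.

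$$|f(\theta)|\le C\sqrt N\|\theta\|\quad\text{for all }\theta\in\mathcal Q, \tag{7}$$

$$\max_{\theta\in\Theta}u\cdot f(\theta)\ge\sqrt N|u|/C\quad\text{if $u$ has at most $\zeta N$ nonzero entries}. \tag{8}$$

Let $\bar\theta$ be the average of $\theta$ over the original records. The fitted Normal matches their first two moments, so

$$\theta(\hat\mu+\hat\Sigma^{1/2}x)=\bar\theta+\theta^\dagger(x),$$

where $\theta^\dagger\in\mathcal Q$ has coefficients $\hat\Sigma^{1/2}(a+2A\hat\mu)$ and $\hat\Sigma^{1/2}A\hat\Sigma^{1/2}$. Both $|\hat\mu|$ and the operator-norm error of $\hat\Sigma$ are $O_P(\sqrt{d/N})$. Hence $\sup_\Theta\|\theta^\dagger-\theta\|=o_P(1)$.

Let $M$ be the orthogonal projection that centres the coordinates with $J_i=0$ and leaves the others unchanged. By (7),

$$(\theta(Y_i))_{i\le N}=\bar\theta\mathbf 1+Mf(\theta)+e(\theta),\qquad \sup_\Theta|e(\theta)|=o_P(\sqrt N). \tag{9}$$

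For $r$ with $\sum r_i=0$, write $u=Mr$. Then $|u|_1\le2|r|_1$. Also $|u|\le|r|\le C|u|$, since the mean removed by $M$ is $-n_1^{-1}\sum_{J_i=1}u_i$. If $p\in\mathcal P$ and $r=p-I$, then (9) gives, uniformly in $p$,

$$\max_\Theta|u\cdot f(\theta)|\le o_P(\sqrt N)\,|u|. \tag{10}$$

Such residuals cannot concentrate on few rows, by an argument familiar from compressed sensing (Kashin and Temlyakov, 2007). Write $u=u'+u''$, where $u'$ holds the $\lfloor\zeta N\rfloor$ entries of largest modulus. Then $|u''|\le C|u|_1/\sqrt N$. By (7), (8) and (10), $|u'|\le C|u''|+o_P(1)|u|$. Thus w.h.p.

$$|p-I|_1\ge\sqrt N\,|p-I|/C\quad\text{for all }p\in\mathcal P. \tag{11}$$

### I.3 A partly Gaussian substitute for the predictors

Choose integers $K\to\infty$ with $K^{K+1}\le\sqrt d$. For $\theta\in\Theta$, order the eigenvalues $\lambda_l$ of $A$ by decreasing modulus. Some $s\in\{K,K^2,\dots,K^K\}$ satisfies

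$$\sum_{s<l\le Ks}\lambda_l^2\le1/K.$$

Call the least such $s$ the *class* of $\theta$. Write $\theta=q+B$, where $q$ consists of the linear part and the first $s$ spectral terms. The two parts are orthogonal. Also $q$ belongs to the set $\mathcal R$ of elements of $\mathcal Q$ with norm at most one and matrix rank at most $\sqrt d$.

Let $G_1,\dots,G_N$ be independent standard Gaussian elements of $\mathcal Q$, independent of the data. Put

$$G\theta=(\langle G_i,\theta\rangle)_{i\le N},\qquad \tilde f(\theta)=f(q)+GB.$$

The bound (7) also holds w.h.p. for $G$.

Suppose $g$ is a standard Gaussian element of any subspace of $\mathcal Q$, and $t_i$ are bounded weights independent of the $x_i$. Then

$$E\sup_{q\in\mathcal R}|\langle g,q\rangle|=o(\sqrt N),\qquad E\sup_{q\in\mathcal R}\Big|\sum_it_iq(x_i)\Big|=o(N). \tag{12}$$

To see this, note that the matrix of $q$ has nuclear norm at most $d^{1/4}$. The linear part of $g$ has expected length $O(\sqrt d)$, and its matrix has expected operator norm $O(\sqrt d)$. This is standard for the full space and follows for subspaces by Jensen's inequality. The corresponding norms of $\sum t_ix_i$ and $\sum t_i(x_ix_i'-Ex_ix_i')$ are $O(\sqrt{Nd})$, by Bernstein's inequality and a net. Finally, $d^{3/4}=o(\sqrt N)$.

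**Lemma 1.** *Let $H(y)=H_0(y)+\sum_i\ell_i(y_i)^2$ be non-random. Suppose $|H_0(y)-H_0(y')|\le2|y-y'|_1$, and each $\ell_i$ is 1-Lipschitz with $|\ell_i(0)|\le C$. Then*

$$\inf_\Theta H(f(\theta))-\inf_\Theta H(\tilde f(\theta))=o_P(N).$$

*Proof. One row.* Fix $\nu$, and take $\theta_1,\dots,\theta_\nu$ of the same class $s$. Their parts $q_j$ depend on $x$ only through a subspace $D$ of dimension at most $\nu(s+1)$. For large $N$ this is at most $(K-1)s$.

By the definition of $s$, the matrix of $B_j$ multiplied by the projection onto $D$ has squared Frobenius norm at most $1/K$. Compressing $B_j$ to $D^\perp$ therefore changes it by $O(K^{-1/2})$. The compressed forms are independent of all the $q_j(x)$, and their matrices have operator norm at most $K^{-1/2}$. Diagonalizing any fixed linear combination and applying the central limit theorem shows that they are asymptotically jointly Normal, with their own covariances.

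Hence the bounded-Lipschitz distance between the laws of $(f_i(\theta_j))_{j\le\nu}$ and $(\tilde f_i(\theta_j))_{j\le\nu}$ tends to zero. The argument applies to every sequence of choices, so the convergence is uniform in the class and the $\theta_j$.

*Discretization.* Fix $\varepsilon>0$. Replace each class by a subset that is an $\varepsilon$-net for the pairs $(q,B)$, of size at most $e^{C_\varepsilon N}$. Also clip the arguments of $H_0$ at $\pm1/\varepsilon$. By (7), its analogue for $G$, and the inequality $\sum(|y_i|-1/\varepsilon)_+\le\varepsilon|y|^2$, each infimum changes w.h.p. by $O(\varepsilon N)$.

On one net, replace the minimum by

$$F=-\lambda^{-1}\log\sum_\theta e^{-\lambda H(f(\theta))},$$

and define $\tilde F$ likewise. With $\lambda=C_\varepsilon/\varepsilon$, this costs at most $\varepsilon N$. Constants may now depend on $\varepsilon$.

*Exchanging rows.* Replace the rows of $f$ by those of $\tilde f$, one at a time. At step $i$, let $F_i$ be the smoothed minimum with entry $i$ set to zero. Let $\pi$ be the associated probability on the net, proportional to $e^{-\lambda H}$. Restoring the entry gives $F_i-\lambda^{-1}\log W$, where

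$$W=\sum_\theta\pi(\theta)\exp\{-\lambda\varphi_\theta(f_i(\theta))\}.$$

Here $\varphi_\theta(t)$ is the change in $H$ when entry $i$ moves from $0$ to $t$. Define $\tilde W$ using $\tilde f_i$.

Both $\pi$ and $\varphi_\theta$ are independent of row $i$. We have $-C\le\varphi_\theta(t)\le C(1+t^2)$, and the functions $e^{-\lambda\varphi_\theta}$ are uniformly bounded and Lipschitz. Expanding $W^\nu$, the first paragraph shows that each conditional moment of $W$ differs from that of $\tilde W$ by a uniform $o(1)$.

Both variables are bounded above, and by Jensen's inequality their logarithms are bounded in $L^2$. Approximate $\log\max(w,\xi)$ by polynomials and then let $\xi\downarrow0$. This gives $E\log W-E\log\tilde W=o(1)$, uniformly in $i$ and the class. Summing over rows, $EF-E\tilde F=o(N)$.

The same $L^2$ bound and the Efron–Stein inequality show that $F$ and $\tilde F$ have variance $O(N)$. Chebyshev's inequality then handles all $K=o(N)$ classes together. Let $\varepsilon\downarrow0$. ∎

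### I.4 The Gaussian problem

For $|\delta|\le1$, the function $\Psi_\delta(p)=\mathcal E(p)+\delta(p-c)^2$ is concave. Put $V(\delta)=\sup_{\mathcal F}E\Psi_\delta(P)$. Allowing $P$ or $R$ to depend on extra randomness changes neither $V(\delta)$ nor $\kappa^*$, because we can take conditional expectations given $(I,J,Z)$.

**Lemma 2.** *Let $S$ be the image under $M$ of either of the following compact convex sets, assumed nonempty:*

*(i) for fixed $\delta$ and $\varepsilon>0$, all $r=p-I$ with $p\in[0,1]^N$, $\sum r_i=0$ and $N^{-1}\sum\Psi_\delta(p_i)\ge V(\delta)+\varepsilon$;*

*(ii) when $\kappa>\kappa^*$, all $r$ with $\sigma_ir_i\ge0$, $\sum r_i=0$ and $|r|_1=N$.*

*There are $\eta>0$ and a random $\theta^*\in\Theta$ such that $\max_{u\in S}u\cdot G\theta^*\le-\eta N$ w.h.p., and $|\tilde f(\theta^*)-G\theta^*|=o_P(\sqrt N)$.*

*Proof.* The auxiliary value for $\min_S\max_\Theta u\cdot G\theta$ is $\min_S(|u||g|-h\cdot u)$, where $|g|^2/N\to\kappa$. We claim that it exceeds $\eta N$ w.h.p., for some $\eta>0$.

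The empirical law of $(I_i,J_i,h_i)$ converges, with second moments, to that of $(I,J,Z)$. It suffices to argue along deterministic sequences with these limits. Take any vectors $r$ with $\sum r_i=0$ and $|r|^2=O(N)$. Along a subsequence, the empirical law of $(I_i,J_i,h_i,r_i)$ converges to that of some $(I,J,Z,R)$. Uniform integrability and Fatou's lemma give

$$ER=0,\qquad h\cdot u/N\to E(ZU),\qquad\|U\|\le\liminf|u|/\sqrt N.$$

In case (i), failure of the claim would produce $P\in\mathcal F$ with $E\Psi_\delta(P)\ge V(\delta)+\varepsilon$, which is impossible. In case (ii), rescaling to $|u|=\sqrt N$ and using (4) gives

$$h\cdot u\le(\sqrt{\kappa^*}+o(1))\sqrt N|u|$$

uniformly on $S$. The claim follows because $|u|\ge\sqrt N/C$ there.

By Gordon's inequality, the projection of $\{\sum u_iG_i:u\in S\}$ onto $\mathcal L_0$ is w.h.p. at distance at least $\eta N$ from zero. Let $w$ be its point nearest zero, and put $\theta^*=-w/\|w\|$. Convexity gives the first assertion.

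By rotation invariance, $\theta^*$ is uniform on $\Theta$ given $w\ne0$. By (12), its low-rank part satisfies $\|q^*\|^2=\langle q^*,\theta^*\rangle=o_P(1)$. Since $\tilde f(\theta^*)-G\theta^*=f(q^*)-Gq^*$, the second assertion follows from (7). ∎

### I.5 The limit below the threshold

**Upper bound.** Take $S$ as in Lemma 2(i), and apply Lemma 1 to $H(y)=\max_Su\cdot y$. The entries of $u$ are bounded by 2, so $H$ is admissible. W.h.p. some $\theta\in\Theta$ has $u\cdot f(\theta)\le-\eta N/2$ throughout $S$. By (10), no $p\in\mathcal P$ has $M(p-I)\in S$. The same is trivially true if $S$ is empty. Therefore

$$N^{-1}\sum\Psi_\delta(\hat p_i)\le V(\delta)+o_P(1). \tag{13}$$

**Lower bound.** Let $\kappa<\kappa^*$, and take $R$ in (4) with $E(ZU)>\sqrt\kappa\|U\|$. Truncate it, rescale one of its two signed parts to restore mean zero, and multiply by a small constant. This gives a point of $\mathcal F$ at which the last inequality in (5) is strict. In particular $V(0)>0$, so $m(\kappa)<c(1-c)$.

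Fix $\varepsilon>0$. Mix $P_\kappa$ with a little of that point, and then with a little of the constant $c$. For some $\omega_0,\eta>0$ we obtain $P^0\in[2\omega_0,1-2\omega_0]$ with mean $c$ and

$$E\mathcal E(P^0)>V(0)-\varepsilon,\qquad E(ZU^0)>\sqrt\kappa\|U^0\|+2\eta.$$

Let $\mathcal C$ be the convex set of $p\in[\omega_0,1-\omega_0]^N$ with mean $c_N$ and average entropy at least $V(0)-2\varepsilon$. Put $S=M(\mathcal C-I)$. We show that $\mathcal C$ meets $\mathcal P$.

Condition on the $x_i$, and apply Gordon's inequality over the closure of the set of pairs $(q,B)$. The auxiliary value for $\inf_\Theta\max_Su\cdot\tilde f(\theta)$ is

$$\inf_\Theta\max_{u\in S}\big\{u\cdot f(q)+\|B\|\,h\cdot u-|u|\langle g,B\rangle\big\}, \tag{14}$$

with $g$ standard Gaussian in $\mathcal Q$. Split $g=g'+g''$ along $\mathcal L_0$ and its orthogonal complement. By (12), uniformly in $\theta$,

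$$\langle g,B\rangle=\langle g',B\rangle-\langle g'',q\rangle\le\sqrt{\kappa N}\,\|B\|+o_P(\sqrt N).$$

Let $p_i^0=P^0(I_i,J_i,h_i)$, with a common $o_P(1)$ shift that makes the mean $c_N$. Put $u^0=M(p^0-I)$. This vector is independent of the $x_i$, so (12) gives $u^0\cdot f(q)=o_P(N)$ uniformly.

On rows with $J_i=1$, let $w_i$ be $\operatorname{sign}q(x_i)$ minus its average over those rows. Set $w_i=0$ elsewhere, so that $Mw=w$. Hypercontractivity gives $E|q(x)|\ge\|q\|/9$. By (12), symmetrization and the contraction principle,

$$w\cdot f(q)\ge cN\|q\|/9-o_P(N)\quad\text{uniformly on }\mathcal R.$$

For a small fixed $\xi>0$, w.h.p. all the vectors $u=u^0+\xi w$ lie in $S$ and satisfy $h\cdot u-\sqrt{\kappa N}|u|\ge\eta N$. With this choice the expression in braces in (14) is at least

$$N\big(\xi c\|q\|/9+\eta\|B\|\big)-o_P(N).$$

Since $\|q\|+\|B\|\ge1$, (14) is w.h.p. at least a positive multiple of $N$. Gordon's inequality, Lemma 1 and (9) now give, w.h.p.,

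$$\max_{p\in\mathcal C}\sum_i(p_i-I_i)\theta(Y_i)>0\quad\text{for every }\theta\in\Theta.$$

These linear functionals of $\theta$ form a compact convex set. No hyperplane separates that set from zero, so it contains zero. Thus $\mathcal C$ meets $\mathcal P$, the maximum likelihood estimate is finite, and

$$N^{-1}\sum\mathcal E(\hat p_i)\ge V(0)-o_P(1). \tag{15}$$

**Identifying the $pMSE$.** Since $\mathcal E''\le-4$, every $P\in\mathcal F$ satisfies $E\mathcal E(P)\le V(0)-2\|P-P_\kappa\|^2$. Also $|E(P-c)^2-m(\kappa)|\le2\|P-P_\kappa\|$. Hence

$$V(\delta)\le V(0)+\delta m(\kappa)+\delta^2/2.$$

Subtracting (15) from (13) gives $\delta\{pMSE-m(\kappa)\}\le\delta^2/2+o_P(1)$. Taking small $\delta$ of both signs proves part (a).

### I.6 Complete separation above the threshold

Let $\kappa>\kappa^*$, so that $\mathcal F=\{I\}$. Take $\theta^*$ from Lemma 2(ii), and put $v=MG\theta^*$. Choosing $r$ supported on two rows shows that $v_i\le v_j-2\eta$ whenever $I_i=0$ and $I_j=1$. So some $b_1$ satisfies $\sigma_i(v_i+b_1)\le-\eta$ for every $i$.

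Let $b_0$ be $b_1$ minus the average of $G\theta^*$ over rows with $J_i=0$. For pairs, take $b_0=b_1$. Both numbers are bounded by a constant w.h.p., because $|G\theta^*|\le C\sqrt N$ and $-b_1$ lies between the two group means of $v$. The function

$$H(y)=\Big|\sum_{J_i=0}(y_i+b_0-b_1)\Big|+\sum_i\{\eta+\sigma_i(y_i+b_{J_i})\}_+^2$$

vanishes at $G\theta^*$.

Round $(b_0,b_1)$ to a fixed finite grid of mesh $\xi<1$, and apply Lemma 1 at every grid point. W.h.p. some grid point and some $\theta\in\Theta$ have $H(f(\theta))\le C\xi N$, with $C$ independent of $\xi$. Put $y_i=\theta(Y_i)-\bar\theta+b_1$. By (9),

$$\sum_i(\eta+\sigma_iy_i)_+^2\le C\xi N.$$

For any $p\in\mathcal P$ and $r=p-I$, the score equations give

$$0=\sum_i|r_i|\sigma_iy_i\le-\eta|r|_1+C\sqrt{\xi N}\,|r|.$$

For small $\xi$, this and (11) force $r=0$. Thus $\mathcal P=\{I\}$, which proves part (b). ∎

## Appendix II: Proof of the Corollary

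**The two resampling limits agree.** In the permutation problem, put $\bar R=E(R\mid I,Z)$. Since $J$ is independent of $(I,Z)$ and $ER=0$,

$$\|\bar R\|\le\|R-E(R\mid J)\|\le\|U\|.$$

Averaging over $J$ therefore preserves feasibility and does not reduce the entropy. Conversely, $U=R$ when $R$ does not depend on $J$. So (4) and (5) reduce to the problems for pairs.

**Reduction by symmetry.** For CS or pairs, put $T'(z)=R(I=0,z)$ and $T''(z)=-R(I=1,-z)$. These are nonnegative and have equal means. Define

$$Q(T)=\operatorname{Var}T+\omega(ET)^2,$$

with $\omega=1/2$ for CS and $\omega=1$ for pairs. Then

$$E(ZU)=\tfrac12E\{Z(T'+T'')\},\qquad\|U\|^2=\tfrac12\{Q(T')+Q(T'')\}.$$

Symmetry and uniqueness give $T'=T''=T_\kappa$ at the optimum. Thus $m(\kappa)=E(T_\kappa-\frac12)^2$, where

$$T_\kappa\text{ maximizes }E\mathcal E(T)\text{ subject to }0\le T\le1,\quad E(ZT)\ge\sqrt{\kappa Q(T)}. \tag{16}$$

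**Part (i).** Let $t$ be the unique solution of $t=(1-\omega)E(Z+t)_+$, and put $T_*=(Z+t)_+$. The inner product associated with $Q$ satisfies, for $T\ge0$,

$$Q(T,T_*)=E\{T(T_*-t)\}\ge E(ZT),$$

with equality at $T=T_*$. Cauchy–Schwarz gives $\kappa^*=Q(T_*)=E(ZT_*)=\Phi(t)$. For $\omega=1$ we have $t=0$. For $\omega=1/2$ the equation is $2t=t\Phi(t)+\phi(t)$.

**Part (ii).** Drop the restriction $0\le T\le1$ in (16). On the resulting convex set, Cauchy–Schwarz gives $\operatorname{Var}T\ge a(ET)^2$, where $a=\omega\kappa/(1-\kappa)$. Minimizing over the mean gives

$$E(T-\tfrac12)^2\ge m_0:=\frac{a}{4(1+a)},$$

with equality at $T_0=(1+\sqrt aZ)/(2+2a)$. These are the stated lower bounds. Because $T_0$ is the projection of $1/2$ onto that set,

$$\Delta:=m(\kappa)-m_0\ge\|T_\kappa-T_0\|^2.$$

Write $\log2-\mathcal E(p)=2(p-\frac12)^2+\rho(p)$, where

$$\rho(p)=\sum_{j\ge2}\frac{(2p-1)^{2j}}{2j(2j-1)}$$

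is convex. Form $T_1$ from $T_0$ by clipping $Z$ at $\pm\kappa^{-1/4}$ and multiplying its coefficient by $1+\kappa^3$. The clipping error is smaller than any power of $\kappa$. So for small $\kappa$, $T_1$ is feasible in (16), $\|T_1-T_0\|=O(\kappa^3)$ and $\|\rho'(T_1)\|=O(\kappa^{3/2})$. Optimality of $T_\kappa$ and convexity of $\rho$ give

$$2\Delta\le O(\kappa^3)+\|\rho'(T_1)\|\,\|T_1-T_\kappa\|\le O(\kappa^3)+O(\kappa^{3/2})\sqrt\Delta.$$

Hence $\Delta=O(\kappa^3)$.

**Part (iii).** Only the claim at $\kappa=0.501$ remains. Take $T=0.03+0.75\,\Phi(Z)^2$. Then $\{E(ZT)\}^2=9/(64\pi)>0.04476$. With $\omega=1/2$ we have $Q(T)=0.0892$, so $T$ is feasible.

Since $\Phi(Z)$ is uniform, direct integration gives $E(T-\frac12)^2=0.0984$ and $E(T-\frac12)^4<0.016$. The series for $\rho$ gives $\rho(p)\le(16\log2-8)(p-\frac12)^4$. Therefore

$$m_{\rm CS}(0.501)\le\tfrac12E\{\log2-\mathcal E(T)\}<0.0984+1.55\times0.016<\tfrac18,$$

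while $m_{\rm res}(0.501)=1/4$. ∎

## Appendix III: Proof of Theorem 2

**Another form of the threshold.** Define

$$\chi(\alpha)=\big\|(\sqrt{1-\alpha^2}\,Z+\alpha)_+\big\|,\qquad W_t(\alpha)=\sqrt\gamma\,\|(Z-t)_+\|+t\alpha,\qquad W=\inf_{t\ge0}W_t.$$

We claim that

$$\sqrt{\tau^*(\gamma)}=\sup_{0\le\alpha\le1}W(\alpha)/\chi(\alpha). \tag{17}$$

This is trivial for $\gamma=0$. Otherwise put $\alpha_t=b_t/\|(Z-t)_+\|$. The function $t\mapsto W_t(\alpha)$ is convex, with derivative $\alpha-\alpha_t$. Hence

$$W(\alpha_t)=W_t(\alpha_t)=\sqrt\gamma\,\{1-\Phi(t)\}/\|(Z-t)_+\|,$$

and $W(\alpha_t)^2/\chi(\alpha_t)^2$ is the ratio in (6).

The values $\alpha_t$ cover $(0,\alpha_0]$. Also $W(0)=0$, and $W$ is constant on $[\alpha_0,1]$. The function $\chi$ increases, since with $b=\alpha/\sqrt{1-\alpha^2}$ we have $d\chi^2/db=2\phi(b)/(1+b^2)^2$. This proves (17), and with it the monotonicity of $\tau^*$. The bounds $W\le\sqrt{\gamma/2}$ and $\chi\ge1/\sqrt2$ on $[0,1]$ give $\tau^*(\gamma)\le\gamma$.

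**Standardization.** Write $n=n_1$, and standardize the data within their affine span. The original $n\times d$ matrix then satisfies $X'\mathbf 1=0$, and $X/\sqrt n$ has orthonormal columns. The synthetic matrix $G$ has independent standard Normal entries.

Normalize an affine function by $|\beta|^2+\alpha^2=1$. Its values on the original records, $y=X\beta+\alpha\mathbf 1$, have mean $\alpha$ and $|y|^2=n$.

**Part (a).** We first show that, for some $\delta>0$, w.h.p. every nonzero affine function has the wrong sign on more than $\delta n$ records.

Let $\Omega$ be the compact set of normalized $(\beta,\alpha)$ for which $D=\{i:y_i<0\}$ has at most $\delta n$ elements. On $\Omega$ we have $\alpha\ge-\sqrt\delta$. Fix a set $D'$ of at most $\delta n$ synthetic rows and delete them. If some member of $\Omega$ is nonpositive on the remaining rows, then

$$\min_\Omega\ \max_{w\ge0,\,|w|=1}w\cdot(G\beta+\alpha\mathbf 1)\le0.$$

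The auxiliary value is

$$\min_\Omega\big\{|(|\beta|h+\alpha\mathbf 1)_+|-g\cdot\beta\big\}, \tag{18}$$

provided the positive parts are nonzero, as they are on the event below.

Put $\xi=Xg/\sqrt n$. Then $g\cdot\beta=\xi\cdot y/\sqrt n$, so for every $t\ge0$,

$$g\cdot\beta\le|(\xi-t\mathbf 1)_+|+|(\xi-t\mathbf 1)_D|+t\alpha\sqrt n.$$

The variance of $\xi_i$ is a leverage $l_i\in[0,1]$, and $\sum l_i=d$. Since $(\sqrt{l_i}Z-t)_+\le\sqrt{l_i}(Z-t)_+$, we have, for any original data,

$$E|(\xi-t\mathbf 1)_+|^2\le d\,E(Z-t)_+^2.$$

Gaussian concentration and a count of the sets $D$ give

$$E\max_D|(\xi-t\mathbf 1)_D|\le C_t\sqrt{n\delta\log(e/\delta)}.$$

By (17) and compactness, there are $\eta>0$ and finitely many values of $t$ such that each $\alpha\in[-\eta,1]$ has $W_t(\alpha)\le\sqrt\tau\chi(\alpha)-3\eta$ for one of them. All the random norms above are 1-Lipschitz in $g$ or $h$. Gaussian concentration, with a finite grid in $\alpha$, shows that (18) exceeds $\eta\sqrt n$ except with probability $e^{-c_1n}$. This holds for all small $\delta$ and large $n$, with $c_1>0$ depending only on $\gamma$ and $\tau$.

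There are $e^{O(n\delta\log(e/\delta))}$ choices of $D'$. For small $\delta$, Gordon's inequality and a union bound prove the assertion about signs.

Each wrong sign contributes at least $\log2$ to the negative log-likelihood, and the zero function has loss $N\log2$. Hence $\sum\mathcal E(\hat p_i)\ge\delta n\log2$. Part (a) now follows from (2), the inequality $\mathcal E(p)\le2\sqrt{p(1-p)}$ and Cauchy–Schwarz.

**Part (b).** Here $y$ can be any vector that is constant on the last $n-d$ rows. Let

$$\Omega'=\{(\beta,\alpha):|\beta|^2+\alpha^2\le1,\ y\ge0\},$$

and consider

$$\min_{w\ge0,\,|w|=1}\ \max_{\Omega'}\ \{-w\cdot(G\beta+\alpha\mathbf 1)\}. \tag{19}$$

For any member of $\Omega'$, the auxiliary value is at least $g\cdot\beta-|(|\beta|h+\alpha\mathbf 1)_+|$.

Choose $t$ with $W_t(\alpha_t)>\sqrt\tau\chi(\alpha_t)$. Represent $g=X'z/\sqrt n$, with $z$ standard Normal in $\mathbb R^n$. Take $y_i$ proportional to $(z_i-t)_+$ for $i\le d$ and zero otherwise, scaled so that $|y|^2=n$. The law of large numbers gives

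$$\alpha\to\alpha_t,\qquad \frac{g\cdot\beta}{\sqrt n}=\frac{z\cdot(y-\alpha\mathbf 1)}n\to W_t(\alpha_t),\qquad\frac{|(|\beta|h+\alpha\mathbf 1)_+|}{\sqrt n}\to\sqrt\tau\chi(\alpha_t).$$

By Gordon's inequality, (19) is positive w.h.p. By homogeneity it stays positive when $w$ ranges over the probability simplex. The minimax theorem then gives a member of the convex set $\Omega'$ that is strictly negative on every synthetic record. It is nonnegative on the original records, so a small increase in its intercept separates the files completely. ∎
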